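# ASYMPTOTIC BOUNDS FOR HOMOGENEOUS SPHERICAL CODES AND SPHERE PACKINGS

Claude

*Autonomous unpublished manuscript*

*ABSTRACT.* A spherical code, or a sphere packing, is called *homogeneous* if its symmetry group is transitive on its points. Such configurations are Euclidean counterparts of linear codes. We study their asymptotic bounds as the dimension $n$ grows.

We prove that an orbit of a finite subgroup of $O(n)$, with minimal angle at least a fixed $\varphi>0$, contains an orbit of a *nilpotent* subgroup which is smaller by at most a quasi–polynomial factor. We deduce that, as $\varphi\to0$, the asymptotic bound for homogeneous codes is *one half* of the unstructured bound, up to a bounded term. The two bounds differ for all $\varphi\le 11^\circ$. We also prove that homogeneous sphere packings have the same density exponent as lattice packings. The proofs depend on the classification of finite simple groups.

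## 1. Introduction: notation and summary

**1.1. Spherical codes and their asymptotic bound.** Let $n\ge2$, and let $X\subset S^{n-1}$ be a finite set with minimal angle at least $\varphi$. Put

$$\delta:=\sin^2(\varphi/2),$$

so that $|x-y|^2\ge4\delta$ for distinct $x,y\in X$. We write $|X|$ for cardinality and $\log$ for $\log_2$. Let $M(n,\varphi)$ be the largest possible $|X|$.

Manin and Marcolli [ManMar18] study the region filled by the code points $(n^{-1}\log|X|,\varphi)$, and its boundary, the *asymptotic bound*. We use this bound in the usual form

$$\alpha(\varphi):=\limsup_{n\to\infty}\frac1n\log M(n,\varphi). \tag{1.1}$$

For $0<\varphi\le\pi/2$, the Chabauty–Shannon–Wyner bound (see [ConSlo99]) and a comparison of volumes give

$$2^{-o(n)}(\sin\varphi)^{-n}\le M(n,\varphi)\le(1+\delta^{-1/2})^n. \tag{1.2}$$

The second inequality holds for all $\varphi$. In particular, $\alpha(\varphi)=\log(1/\varphi)+O(1)$ as $\varphi\to0$.

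**1.2. Structured spherical codes.** Over a finite field there is a second asymptotic bound, that of linear codes ([Man12]; [ManMar18], sec. 1.1.1). As far as we know, it is an open question whether it differs from the first one.

On the sphere, the role of linear codes is played by Slepian's group codes [Sle68], that is, by orbits $X=Gx$ of finite groups $G\subset O(n)$. We call them *homogeneous*. They include the images of binary linear codes, and the minimal vectors of the $E_8$, Leech and Barnes–Wall lattices.

Restricting (1.1) to orbits of abelian, nilpotent, or arbitrary finite groups, we get functions

$$\alpha^{ab}(\varphi)\le\alpha^{nil}(\varphi)\le\alpha^{hom}(\varphi)\le\alpha(\varphi).$$

**1.3. Sphere packings.** A *packing* is a set $X\subset\mathbf R^n$ whose points are at mutual distances $\ge1$. Let $\rho(X)$ be its number of points per unit volume. Its density is $\Delta(X)=2^{-n}\kappa_n\rho(X)$, where $\kappa_n$ is the volume of the unit ball. A packing of positive density is *homogeneous*, or uniform, if its isometry group is transitive on it.

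Let $\Delta_n$ be the supremum of densities in $\mathbf R^n$, and put $\lambda:=\limsup n^{-1}\log\Delta_n$. Define $\lambda^{lat}$ and $\lambda^{hom}$ in the same way for lattices and for homogeneous packings. By the Minkowski–Hlawka theorem and [KaLe78],

$$-1\le\lambda^{lat}\le\lambda^{hom}\le\lambda\le-0.599,\qquad \alpha(\varphi)\ge\lambda-\log\sin(\varphi/2). \tag{1.3}$$

**1.4. Summary of results.** Below, $C$ is an absolute constant.

(A) If $X=Gx$ has minimal angle at least $\varphi$, then $G$ has a nilpotent subgroup $N$ with

$$|Nx|\ge 2^{-C\delta^{-1}\log^7n}\,|X|.$$

Hence $\alpha^{hom}=\alpha^{nil}$ at every angle (Theorem 2.5.1). The loss cannot be made polynomial, and $N$ cannot be made abelian.

(B) Put $h(\varphi):=\frac12\log(1/\varphi)+\frac14\log(2\pi/e)$. As $\varphi\to0$, we have $\alpha^{hom}(\varphi)-\alpha^{ab}(\varphi)\to0$ and

$$h(\varphi)-o(1)\le\alpha^{hom}(\varphi)\le h(\varphi)+\frac{1+\lambda}2+o(1).$$

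Here $(1+\lambda)/2<0.201$. Thus $\alpha^{hom}=\frac12\alpha+O(1)$. Moreover, $\alpha^{hom}(\varphi)<\alpha(\varphi)$ for all $0<\varphi\le11^\circ$ (Theorem 4.4.1). We do not decide whether this strict inequality persists up to $90^\circ$.

(C) We have $\lambda^{hom}=\lambda^{lat}$ (Theorem 5.4.1).

Along the way we show that a lattice whose automorphism group is transitive on its minimal vectors has kissing number $2^{o(n)}$ (Theorem 3.2.1).

**1.5. Earlier work.** Orbits of commutative groups, and their relation to flat tori, were studied in [Ing73], [Loe91] and [SiCo08]. The factor $\frac12$ in (B) is the relative dimension of these tori, and for commutative groups it is familiar. The difficulty here is to treat all finite groups, uniformly in $n$.

Jordan's theorem provides an abelian subgroup of bounded index. However, the optimal bound for this index is $(n+1)!$ for large $n$ [Col07], and this exceeds the size of any code with fixed angle. One may regard (A) as a version of Jordan's theorem for separated orbits.

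Green [Gr20] used the classification to show that all homogeneous sets in high dimension are nearly flat. We use one of his results in Section 5. The observation that commutators of code words have small supports is due, for group codes in Hamming space, to [For92] and [IPE96]. In permutation groups it goes back to Bochert.

**1.6. Plan of the paper.** In Section 2, we treat the passage to a subgroup as a spoiling operation, and prove (A). In Section 3, we study large nilpotent groups of automorphisms of lattices. In Section 4, we combine these results to prove (B). Section 5 is devoted to sphere packings.

## 2. Homogeneous codes and nilpotent groups

**2.1. Facts from group theory.** All groups in this section are finite. A *section* is a quotient of a subgroup. We write $\Phi(H)$ for the Frattini subgroup, and $\gamma_\infty(H)$ for the smallest normal subgroup with nilpotent quotient. A nilpotent group $P$ is the product $P_p\times P_{p'}$ of its $p$–part and its $p'$–part. For (G1) and (G2), see [Hup67] and [Is08].

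(G1) Let $L\lhd K$, and let $M$ be a *minimal supplement* of $L$, that is, a minimal subgroup with $ML=K$. Then $M\cap L\subset\Phi(M)$. By Gaschütz's theorem, a normal subgroup of $M$ with nilpotent image in $K/L$ is nilpotent. In particular, if $K/L$ is nilpotent or solvable, then so is $M$.

(G2) Let a $p'$–group $Q$ act on a $p$–group $P$. If $P\rtimes Q$ acts on a set and $P$ is transitive, then $Q$ has a fixed point (Glauberman). In particular, every invariant coset of an invariant subgroup contains a fixed element. An element of $Q$ acting trivially on $P/\Phi(P)$ acts trivially on $P$ (Burnside).

(G3) Suppose that the images of several normal subgroups under a homomorphism all contain a perfect group $T$. Then so does the image of their intersection. This follows by taking commutators, and holds for infinite groups too.

(G4) Solvable subgroups of $U(n)$ have derived length $O(\log n)$ [Dix68]. Nilpotent subgroups of $\mathrm{Sym}(n)$ have order $<2^n$ [Dix67]. Since $p$–subgroups of $U(n)$ are monomial, they can be generated by $2n$ elements. The same then holds for all $p$–sections of finite subgroups of $U(n)$. Consequently, $\mathrm{Alt}(k)$ can be a section only if $k\le7n$. A product of $k$ non–abelian simple groups can be a section only if $k\le2n$.

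(G5) Let $T$ be a non–abelian simple group. Then $4$ divides $|T|$, and $\mathrm{Out}(T)$ is solvable. If $T$ is not alternating and has a non–trivial complex projective representation of degree $d$, then $\log|T|=O(\log^2d)$. This follows from the classification and [LaSe74].

**2.2. Three lemmas on linear groups.** We start with a remark. Let $P\subset U(d)$ be nilpotent, and suppose that all its characteristic abelian subgroups consist of scalars.

Then $P$ has class at most $2$. Indeed, in class $c\ge3$ the $(c-1)$–st term of the lower central series is abelian and not central. So every non–central $u\in P$ is conjugate to $\zeta u$ for a scalar $\zeta\ne1$, and has trace zero. Orthogonality of characters gives $|P:Z(P)|\le d^2$. A group of order $e$ has at most $2^{\log^2e}$ automorphisms, hence

$$|\mathrm{Aut}(P/Z(P))|\le2^{4\log^2d}. \tag{2.1}$$

**2.2.1. Lemma.** *Let $P\subset U(d)$ be an irreducible $p$–group, and $Q$ a $p'$–group of automorphisms of $P$ preserving traces. Then $\log|Q|\le4\log^2d$.*

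**Proof.** We use induction on $d$. The group $Q$ fixes the scalars, so by (G2) it acts faithfully on $P/Z(P)$. If (2.1) applies, we are done.

Otherwise $P$ has a characteristic abelian subgroup with $e>1$ distinct weights. They are permuted transitively by $P$, so $Q$ fixes one of them. Let $P_1$ be the stabiliser of this weight in $P$. It acts irreducibly on the weight space, which has dimension $d/e$, with a $Q$–invariant character. Let $K$ be the kernel of this action.

By induction, $Q$ induces at most $2^{4\log^2(d/e)}$ automorphisms of $P_1/K$. Successive normalisers form a $Q$–invariant chain $P_1\lhd P_2\lhd\dots\lhd P$. On the product of its factors, which has order $e$, the group $Q$ induces at most $2^{\log^2e}$ automorphisms.

Suppose that $q\in Q$ acts trivially on all these factors and on $P_1/K$. Then $P=C_P(q)K$ by (G2), so $[P,q]\subset K$. Being normal in $P$, the group $[P,q]$ acts trivially on all weight spaces, so $q=1$. Thus $\log|Q|\le4\log^2(d/e)+\log^2e\le4\log^2d$. ∎

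The next argument follows an idea of Feit and Tits [FeTi78].

**2.2.2. Lemma.** *Let $T$ be a non–abelian simple section of a finite subgroup of $U(n)$. If $T$ is not alternating, then $\log|T|=O(\log^2n)$.*

**Proof.** Choose $K\subset U(d)$ with a quotient $K/L=T$, with first $d\le n$ and then $|K|$ minimal. By (G3), $K$ is irreducible. By minimality, $L=\Phi(K)$ is nilpotent and contains every proper normal subgroup of $K$.

If $K$ is imprimitive, it has a maximal subgroup of index $\le d$. This subgroup contains $L$, so $T$ acts non–trivially on at most $d$ points, and (G5) applies. It also applies if $L$ is scalar.

In the remaining case $K$ is primitive, so its abelian normal subgroups are scalar, and (2.1) holds for $L$. Moreover $C_K(L)\subset L$. The kernel of the action of $K$ on $L/Z(L)$ is abelian modulo $C_K(L)$. It is therefore solvable, and lies in $L$. Hence $|T|\le2^{4\log^2d}$. ∎

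**2.2.3. Lemma.** *A finite group $G\subset U(n)$ has a series of normal subgroups in which $O(\log n)$ factors are products of non–abelian simple groups, and the remaining $O(\log^2n)$ factors are abelian.*

**Proof.** Let $R_1$ be the solvable radical of $G$. Inductively, let $K_i/R_i$ be the socle of $G/R_i$, and $R_{i+1}/K_i$ the solvable radical of $G/K_i$. Then $K_i/R_i$ is a product of $k_i$ non–abelian simple groups, and $k_1\le2n$.

By (G5), the kernel of the permutation action of $G$ on these $k_i$ groups is solvable modulo $K_i$. So $G/R_{i+1}$ is a section of $\mathrm{Sym}(k_i)$. Comparing powers of $2$, we get $4^{k_{i+1}}\le2^{k_i}$. There are therefore $O(\log n)$ steps. By (G1) and (G4), each solvable factor has derived length $O(\log n)$. ∎

**2.3. Spoiling a code by passing to a subgroup.** Fix a finite group $G\subset O(n)$ and an orbit $X=Gx$ with minimal angle at least $\varphi$. Until sec. 2.5 we assume $\delta\ge1/n$, so that $\log|X|\le n^2$ by (1.2). Put

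$$\beta:=C_0\,\delta^{-1}\log^4n,$$

where $C_0$ is a large absolute constant.

The minimal angle enters as follows. For a subgroup $P\subset G$, split $\mathbf C^n$ orthogonally into irreducible representations $\pi_j$ of $P$. Let $w_j$ be the squared length of the $j$–th component of $x$, so that $\sum w_j=1$. Let $P_0$ be the kernel of the action of $P$ on $Px$. Every $\pi_j$ with $w_j>0$ is trivial on $P_0$. On the other hand,

$$\sum_{j:\ \pi_j(u)\ne1}w_j\ge\delta\qquad\text{for all }u\in P\smallsetminus P_0. \tag{2.2}$$

Indeed, $u$ moves some $y\in Px$. This point has the same weights $w_j$ as $x$, so $|uy-y|^2$ is at most four times the sum in (2.2).

**2.3.1. Proposition.** *Let $H\subset G$ have a nilpotent normal subgroup $P$ with $H/P$ nilpotent. Then there is a subgroup $H'$, with $P\subset H'\subset H$ and $|H:H'|\le2^\beta$, such that $\gamma_\infty(H')$ fixes $x$.*

**Proof.** By (G1), $H=PQ$ with $Q$ nilpotent. For a subgroup $Z\subset Q$, put

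$$R(Z):=\prod_p\,[P_p,Z_{p'}].$$

This is a normal subgroup of $PZ$. The quotient is nilpotent, since in it the $p$–groups $P_pZ_p$ commute with each other. So it suffices to find $Q'\subset Q$ of index $\le2^\beta$ with $R(Q')\subset P_0$.

*Step 1: one constituent.* Let $\pi$ be one of the $\pi_j$. It is a tensor product of irreducible representations of the groups $P_p$, of degrees $d_p$ with $\prod d_p\le n$. The stabiliser of its isomorphism class has index $\le n$ in $Q$. The $p'$–part of this stabiliser acts on $\pi(P_p)$, preserving traces.

By Lemma 2.2.1, there is therefore a subgroup $Q(\pi)\subset Q$, of index at most $n\prod_p2^{4\log^2d_p}\le2^{5\log^2n}$, such that

$$\pi\bigl(R(Q(\pi))\bigr)=1. \tag{2.3}$$

*Step 2: a few constituents control an abelian action.* Let $Z\subset Q$ satisfy $R([Z,Z])\subset P_0$. We claim that there is a set $J$ of at most $t:=\lceil\delta^{-1}\ln(4n^3)\rceil$ indices such that

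$$R\Bigl(Z\cap\bigcap_{j\in J}Q(\pi_j)\Bigr)\subset P_0. \tag{2.4}$$

Put $\bar P=P/R([Z,Z])$. The group $Z_{p'}$ acts on $\bar P_p$ through an abelian quotient.

We first generate $\bar P_p$ by at most $2n$ invariant subgroups $Y$ such that $Z_{p'}$ acts irreducibly on $Y/\Phi(Y)$. Choose them successively, each one a minimal invariant subgroup not contained in the group generated by $\Phi(\bar P_p)$ and the earlier ones. If $Y/\Phi(Y)$ were reducible, then by Maschke's theorem $Y$ would be generated by proper invariant subgroups, against minimality. The bound $2n$ comes from (G4).

Call $Y$ *visible* if its image in $P/P_0$ is non–trivial. The nilpotent group $P/P_0$ acts faithfully and transitively on $Px$, so in this case $p$ divides $|Px|$. There are at most $n^2$ such primes, and hence at most $2n^3$ visible subgroups in all.

Draw $t$ indices independently, with probabilities $w_j$. By (2.2), a given visible $Y$ is killed by all the chosen $\pi_j$ with probability at most $e^{-\delta t}\le1/(4n^3)$. We can thus choose $J$ so that every visible $Y$ has $\pi_j(Y)\ne1$ for some $j\in J$.

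Let $z$ be a $p'$–element of the intersection in (2.4), and let $Y\subset\bar P_p$ be visible. By (2.3), $[Y,z]$ lies in a proper subgroup $Y\cap\ker\pi_j$ of $Y$. So the image of $z-1$ on $Y/\Phi(Y)$ is a proper subspace. It is invariant because the action is abelian, hence it is zero. By (G2), $z$ centralises $Y$.

The two homomorphisms $\bar P_p\to P/P_0$ induced by $u\mapsto u$ and $u\mapsto u^z$ thus agree on all visible $Y$. On the other $Y$ both are trivial. They therefore coincide, which proves (2.4).

*Step 3: the derived series.* Let $Q^{(i)}$ be the derived series of $Q$. It has length $O(\log n)$. Suppose that $Q'\subset Q$ satisfies $R(Q'\cap Q^{(i+1)})\subset P_0$. This holds for $Q'=Q$ when $Q^{(i+1)}=1$.

Apply Step 2 to $Z=Q'\cap Q^{(i)}$, and intersect $Q'$ with the groups $Q(\pi_j)$, $j\in J$. The new $Q'$ satisfies $R(Q'\cap Q^{(i)})\subset P_0$, and its index has grown by a factor at most $2^{5t\log^2n}$. Descending to $i=0$, we get $R(Q')\subset P_0$ with total index $\le2^\beta$. ∎

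**2.4. The contribution of non–abelian factors.** These factors may have order as large as $n!/2$. We now show that they add little to the size of the code.

**2.4.1. Proposition.** *Let $L\lhd K\subset G$, where $K/L=T_1\times\dots\times T_k$ is a product of non–abelian simple groups. Then $\log(|Kx|/|Lx|)=O(\beta\log^2n)$.*

**Proof.** Let $S$ be the image in $K/L$ of the stabiliser of $x$. Then

$$|Kx|/|Lx|=|K/L:S|\le\prod_i|T_i:S\cap T_i|. \tag{2.5}$$

*We claim that at most $\beta$ of the groups $T_i$ are not contained in $S$.*

In each such $T_i$ choose a minimal non–nilpotent subgroup $D_i$. It is solvable by Schmidt's theorem (see [Hup67]). So $P_i:=\gamma_\infty(D_i)$ is a proper subgroup, and hence nilpotent. Also $P_i=[P_i,D_i]\ne1$. The conjugates of $P_i$ generate $T_i$, so after conjugation we may assume $P_i\not\subset S$.

Let $H\subset K$ be a minimal subgroup with image $\prod D_i$, and let $P\subset H$ be the preimage of $\prod P_i$. By (G1), Proposition 2.3.1 applies. Let $D'$ be the image of the resulting group $H'$. It contains $\prod P_i$, has index $\le2^\beta$ in $\prod D_i$, and satisfies $\gamma_\infty(D')\subset S$.

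If $D'$ projected onto $D_i$, we would get $P_i=[P_i,D']\subset\gamma_\infty(D')\subset S$. So all the projections are proper, and each contributes a factor at least $2$ to the index. This proves the claim.

By Lemma 2.2.2, the non–alternating factors contribute $2^{O(\beta\log^2n)}$ to (2.5).

In each alternating factor $T_i$, choose a maximal family of disjoint $5$–element sets $I$ with $\mathrm{Alt}(I)\not\subset S$. Let $s_i$ be their number. Applying the claim to the preimage of the product of all these groups $\mathrm{Alt}(I)$, we get $\sum s_i\le\beta$.

By maximality, $S$ contains the alternating group on the remaining letters, if there are at least five of them. The degree of $T_i$ is at most $7n$, so in all cases $|T_i:S\cap T_i|\le(7n)^{9s_i}$. The alternating factors thus contribute $2^{O(\beta\log n)}$. ∎

**2.5. Reduction to nilpotent groups.** We can now spoil $G$ one layer at a time.

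**2.5.1. Theorem.** *There is an absolute constant $C$ with the following property. Let $G\subset O(n)$ be finite, $n\ge2$, and let $X=Gx\subset S^{n-1}$ have minimal angle at least $\varphi$. Then $G$ has a nilpotent subgroup $N$ with*

$$|Nx|\ge2^{-C\delta^{-1}\log^7n}\,|X|,\qquad\delta=\sin^2(\varphi/2).$$

*In particular, $\alpha^{hom}(\varphi)=\alpha^{nil}(\varphi)$ for all $\varphi>0$.*

**Proof.** If $\delta<1/n$, then (1.2) gives $\log|X|=O(\delta^{-1}\log n)$, and we take $N=1$.

Otherwise let $G=G_0\supset G_1\supset\dots\supset G_l=1$ be the series of Lemma 2.2.3. Starting with $H_0=G$, we construct subgroups $H_i\supset G_i$ with $H_i/G_i$ nilpotent. Write $H=H_i$, $K=G_i$ and $L=G_{i+1}$.

Suppose that $K/L$ is a product of non–abelian simple groups. Let $H_{i+1}/L$ be a minimal supplement of $K/L$ in $H/L$. It is nilpotent by (G1). Each $K$–orbit in $Hx$ has $|Kx|$ points, and contains at least $|Lx|$ points of $H_{i+1}x$. By Proposition 2.4.1, the orbit decreases by a factor at most $2^{O(\beta\log^2n)}$.

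Suppose that $K/L$ is abelian. Let $M$ be a minimal supplement of $L$ in $H$. By (G1), $M\cap K$ is nilpotent, and so is $M/(M\cap K)\cong H/K$. Proposition 2.3.1 gives $M'\subset M$ of index $\le2^\beta$ such that $\gamma_\infty(M')$ fixes $x$. Let $M''$ be a minimal supplement of $\gamma_\infty(M')$ in $M'$. It is nilpotent, and $M''x=M'x$. Put $H_{i+1}=LM''$. Then $|H_{i+1}x|=|LM'x|\ge2^{-\beta}|Hx|$.

The last group $N=H_l$ is nilpotent, and the total loss is $2^{O(\beta\log^3n)}$. ∎

**2.5.2. Example.** The exponent $7$ cannot be replaced by a number smaller than $2$.

Let $G=GL_k(\mathbf F_2)$ permute the $n=2^k$ coordinates, and let $x$ have independent random entries $\pm n^{-1/2}$. Each $g\ne1$ fixes at most half of the coordinates, so $\langle gx,x\rangle>0.6$ with probability at most $e^{-cn}$. For large $k$ there is therefore a free orbit with minimal angle at least $\arccos0.6$.

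A nilpotent subgroup has $2$–part at most $2^{k^2/2}$, and odd part $2^{O(k)}$ by [Wo82]. Its index is thus at least $2^{k^2/2-O(k)}$.

**2.5.3. Example.** Abelian subgroups may lose an exponential factor.

By [Ran13], there are asymptotically good linear codes $\mathcal C\subset\mathbf F_2^m$ such that the span $\mathcal C^2$ of coordinatewise products of code words also has minimum distance linear in $m$. Write the dihedral group of order $8$ as the Heisenberg group of triples $(a,b,c)\in\mathbf F_2^3$, acting freely on a regular octagon.

In its $m$–th power, the triples with $a,b\in\mathcal C$ and $c\in\mathcal C^2$ form a group $G$. It has a free orbit in $S^{2m-1}$ whose minimal angle is bounded below. In an abelian subgroup, the pairs $(a_i,b_i)$ lie on a line for each $i$. Restricting to an information set of $\mathcal C$, we see that the index is at least $|\mathcal C|$.

## 3. Nilpotent groups and lattices

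**3.1. Operators of bounded rank.** We show that an exponentially large nilpotent group acting on a lattice splits off many subspaces of bounded dimension. We will use Minkowski's theorem that finite subgroups of $GL_d(\mathbf Q)$ have order bounded in terms of $d$.

**3.1.1. Lemma.** *For every $\varepsilon>0$ there is $D$ such that every finite nilpotent group $W\subset GL_n(\mathbf Q)$ has a subgroup of index $\le2^{\varepsilon n}$ whose rational irreducible constituents have dimension $\le D$.*

**Proof.** Consider an irreducible constituent of dimension $s>D$, and let $\bar W$ be the image of $W$ on it. A maximal abelian normal subgroup $A\subset\bar W$ is its own centraliser.

If $A$ has several rational isotypic components, they are permuted transitively. A maximal subgroup containing the stabiliser of one of them is normal, of prime index $p\le s$. It splits the constituent into $p$ parts of equal dimension.

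If there is only one component, then $A$ is cyclic, and Euler's function of $|A|$ is at most $s$. So $|A|\le2s^2$ and $|\bar W|\le2s^3$. In this case we pass to the kernel.

In both cases, a subgroup of index $\le2s^3$ splits the constituent into parts of dimension $\le s/2$. Repeat this as long as possible. We treat at most $n/2^j$ constituents with dimension in $(2^j,2^{j+1}]$. The logarithm of the total index is therefore $O(nD^{-1}\log D)$. ∎

**3.1.2. Proposition.** *For every $\varepsilon>0$ there are $c,C>0$ with the following property. Let $W\subset O(n)$ be a nilpotent group of automorphisms of a lattice of rank $n$, with $|W|\ge2^{\varepsilon n}$. Then there are $t\ge cn$ mutually orthogonal non–zero subspaces $U_j$ of dimension $\le C$, and operators $F_j$ of norm $\le C$, which are integer combinations of elements of $W$, such that*

$$F_j(U_j)=U_j,\qquad F_j(U_j^\perp)=0.$$

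**Proof.** Constants in this proof depend only on $\varepsilon$. By Lemma 3.1.1 and Minkowski's theorem, $W$ has a subgroup of order $\ge2^{\varepsilon n/2}$ which lies in a product of at most $n$ groups of order $\le2^b$, for a constant $b$. One of its Sylow subgroups $P$, for a prime $p\le2^b$, has order $\ge2^{c_1n}$.

*Step 1: an elementary abelian subgroup.* Let $P=\Phi^0\supset\Phi^1\supset\cdots$ be the iterated Frattini subgroups, and put $a_i=\log|\Phi^i|$. We have $a_b=0$. Take the first $i$ with $a_{i+1}\le a_i/(2b)$. Then $a_i\ge c_1n/(2b)^b$.

Choose at most $a_{i+1}$ factors of the product on which $\Phi^{i+1}$ projects injectively. Let $Z$ be the kernel of the projection of $\Phi^i$ to these factors. Then $\log|Z|\ge a_i-ba_{i+1}\ge a_i/2$, and $Z$ embeds in $\Phi^i/\Phi^{i+1}$. Hence $Z\cong\mathbf F_p^d$ with $d\ge c_2n$.

*Step 2: isolating characters.* The non–trivial rational isotypic components $U_\chi\subset\mathbf R^n$ of $Z$ correspond to at most $n$ points $\chi$ in the projective space of the dual of $Z$. These points span it.

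Put $k=\lceil2n/d\rceil$. Remove successively maximal linearly independent subsets $I_1,\dots,I_k$ from this set of points. Their sizes do not increase, and $|I_1|=d$. The remaining points span a space of dimension at most $|I_k|\le n/k\le d/2$. So at least $d/2$ points $\chi\in I_1$ lie outside this space. Fix one of them.

All the other points can be divided into at most $2k$ sets, none of which has $\chi$ in its span. Two of these sets are the remainder and $I_1\smallsetminus\{\chi\}$. For $l\ge2$, we keep $I_l$ whole if its span misses $\chi$. Otherwise we separate from it one point which occurs in the expansion of $\chi$.

For each of these sets choose $z\in Z$ annihilated by the set but not by $\chi$. The product $F_\chi$ of the operators $1-z$ has norm $\le4^k$. It is invertible on $U_\chi$ and vanishes on all other isotypic components, including the trivial one. Finally, at most $d/4$ components have dimension greater than $4n/d$. We discard them, and retain at least $d/4$ operators. ∎

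**3.2. Two consequences for lattices.** The first concerns the spherical codes formed by short lattice vectors.

**3.2.1. Theorem.** *Fix $K\ge1$ and $\varepsilon>0$, and let $n$ be sufficiently large. Let $\Lambda\subset\mathbf R^n$ be a lattice with minimal distance $1$. Then every $v\in\Lambda$ with $|v|\le K$ has an orbit of size less than $2^{\varepsilon n}$ under $\mathrm{Aut}(\Lambda)$.*

**Proof.** Assume the contrary. After scaling, the orbit is a code with $\delta\ge1/(4K^2)$. Theorem 2.5.1 and Lemma 3.1.1 give a nilpotent subgroup $W$ with $|Wv|\ge2^{\varepsilon n/2}$, whose rational constituents have dimension $\le D$.

Restrict $W$ and $\Lambda$ to the span of $Wv$. By Minkowski's theorem, its dimension tends to infinity with $n$. So Proposition 3.1.2 gives $t$ operators $F_j$ on this span, with $t\to\infty$.

The span is a cyclic module, so its rational isotypic components have dimension $\le D^2$. The $F_j$ preserve these components and have orthogonal images. Hence at most $D^2$ of them are non–zero on a given component.

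For some $j$, therefore, the components on which $F_j\ne0$ carry at most a fraction $D^2/t$ of $|v|^2$. The same holds for every $gv$, $g\in W$. The lattice vectors $F_jgv$ then have length at most $CDK/\sqrt t<1$, so they vanish. Thus $F_j=0$, a contradiction. ∎

For the second consequence, note that $\kappa_j/\kappa_{j-1}\le\sqrt{2\pi/j}$, whence

$$\kappa_n/\kappa_{n-u}\le(2\pi e/n)^{u/2}. \tag{3.1}$$

**3.2.2. Lemma.** *Let a lattice packing $\Lambda\subset\mathbf R^n$ have a nilpotent group of automorphisms of order $\ge2^{\varepsilon n}$. Then $\Delta(\Lambda)\le C^nn^{-cn}$, where $c,C>0$ depend only on $\varepsilon$.*

**Proof.** In the notation of Proposition 3.1.2, let $U=\bigoplus U_j$ and $u=\dim U\ge t$. Let $\Lambda_U$ be the projection of $\Lambda$ to $U$.

Each $F_j\Lambda\subset\Lambda$ is a lattice packing in $U_j$, so its covolume is bounded below. The operator $\sum F_j$ has bounded norm, is invertible on $U$, and maps $\Lambda_U$ into $\bigoplus F_j\Lambda$. Hence $\rho(\Lambda_U)\le C_1^n$, and

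$$\rho(\Lambda)=\rho(\Lambda_U)\,\rho(\Lambda\cap U^\perp)\le C_1^n\,2^{n-u}/\kappa_{n-u}.$$

Now apply (3.1). ∎

## 4. The asymptotic bound for homogeneous codes

**4.1. Nilpotent groups and tori.** By a theorem of Borel and Serre [BoSe53], a finite nilpotent subgroup of a compact Lie group normalises a maximal torus. So a finite nilpotent group $N\subset O(n)$ may be assumed to normalise

$$\mathbf T=SO(2)^m=\mathbf R^m/2\pi\mathbf Z^m,\qquad m=\lfloor n/2\rfloor.$$

Put $A=N\cap\mathbf T$. Let $W$ be the group of signed permutations of $\mathbf Z^m$ induced by $N$. By (G4), $|W|\le4^m$. Since $\mathbf T$ has index at most $2$ in its centraliser,

$$|Nx|\le2\,|W|\,|Ax|. \tag{4.1}$$

Let $r_1,\dots,r_m$ be the lengths of the components of $x$ in the $m$ coordinate planes. The group $N$ induces at most $2^m$ permutations of these planes. So $Nx$ lies on at most $2^{m+1}$ orbits of $\mathbf T$.

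**4.2. Codes on one torus.** The first estimate below is a version of the Elias argument.

**4.2.1. Lemma.** *Fix $0<\varphi\le\pi/2$, and let $Y\subset\mathbf Tx$ have minimal angle at least $\varphi$. As $n\to\infty$, uniformly in $x$,*

$$\frac1n\log|Y|\le\frac12\log\frac\pi{\sqrt{6\delta}}+o(1), \tag{4.2}$$

$$\frac1n\log|Y|\le h(\varphi)+\frac{1+\lambda}2+C\varphi^{2/3}+o(1), \tag{4.3}$$

*where $C$ is an absolute constant.*

**Proof.** Suppose that $k$ points $y\in Y$ satisfy $\langle y,z\rangle\ge1-\delta$ for one unit vector $z$. Estimating the length of their sum in two ways, we get $k^2(1-\delta)^2\le k+k(k-1)(1-2\delta)$. Hence $k\le2/\delta$.

Let $\theta\in\mathbf T$ be uniform in $[-a,a]^m$, where $a^2=6\delta(1-1/n)$. For each $y\in Y$, the mean of $1-\langle\theta y,y\rangle$ is at most $a^2/6$. By Markov's inequality, $\langle\theta y,y\rangle\ge1-\delta$ with probability $\ge1/n$.

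So a uniform point $z\in\mathbf Tx$ satisfies $\langle y,z\rangle\ge1-\delta$ with probability $\ge(a/\pi)^m/n$. Summing over $y$, we get $|Y|\le(2n/\delta)(\pi/a)^m$, which gives (4.2).

For (4.3), cut the torus open. Then $Y$ becomes a subset of the box $\Pi=\prod[0,2\pi r_i]\subset\mathbf R^m$, with mutual distances $\ge\varphi$. Let $v$ be the volume of the $\varphi$–neighbourhood of $\Pi$.

Place translates of $Y$ at the points of a Poisson process of intensity $1/v$. Delete every point lying within $\varphi$ of another translate. Each point survives with probability $\ge1/e$, and the survivors are at mutual distances $\ge\varphi$. Therefore

$$|Y|\le\frac{e\,v\,\Delta_m}{\kappa_m(\varphi/2)^m}.$$

The mean of the $r_i$ is at most $m^{-1/2}$. Steiner's formula and Maclaurin's inequalities give

$$v\le\Bigl(\frac{2\pi}{\sqrt m}\Bigr)^m\sum_{k=0}^m\binom mk\kappa_k\Bigl(\frac{\varphi\sqrt m}{2\pi}\Bigr)^k.$$

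For $k\ge1$, the $k$–th term is at most $(C_1\varphi\,(m/k)^{3/2})^k\le2^{C_2\varphi^{2/3}m}$. Since $\kappa_m=2^{o(m)}(2\pi e/m)^{m/2}$, we obtain (4.3). ∎

The lower bound is Varshamov's argument for linear codes.

**4.2.2. Lemma.** *As $\varphi\to0$, we have $\alpha^{ab}(\varphi)\ge h(\varphi)-o(1)$.*

**Proof.** Let $n=2m$ and $r_i=m^{-1/2}$. Identify $\mathbf F_p^m$ with the $p$–torsion of $\mathbf T$. Call $\theta\in\mathbf F_p^m$ bad if $m^{-1}\sum\cos\theta_i>\cos\varphi$.

For $t>0$, the proportion of bad vectors is at most $q^m$, where $q$ is the mean of $e^{t(\cos\theta-\cos\varphi)}$ over the $p$ angles $\theta=2\pi j/p$. If $p^kq^m<1$, then some linear map $\mathbf F_p^k\to\mathbf F_p^m$ sends no non–zero vector to a bad one. Its image has an orbit of size $p^k$ with minimal angle $\ge\varphi$.

Thus $\alpha^{ab}(\varphi)\ge-\frac12\log q$. Take $t=\varphi^{-2}$ and let $p\to\infty$. Laplace's method gives $q=(1+o(1))\,\varphi\sqrt{e/2\pi}$ as $\varphi\to0$. ∎

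**4.3. Groups with a large permutation part.** The factor $|W|$ in (4.1) could a priori increase the rate by a constant. We show that a large $W$ removes a positive proportion of the dimensions of the torus.

**4.3.1. Lemma.** *For every $\varepsilon>0$ there are $c,C>0$ with the following property. Fix $0<\varphi\le1$, and let $n$ be large. If $|W|\ge2^{\varepsilon m}$, then*

$$\frac1n\log|Nx|\le\frac{1-c}2\log\frac1\varphi+C.$$

**Proof.** Apply Proposition 3.1.2 to $W$ acting on $\mathbf Z^m$. The $F_j$ are integer matrices with bounded entries. Since $A$ is normal in $N$, we have $F_jA\subset A$.

Let $J_j$ be the set of indices of the non–zero rows and columns of $F_j$. If $i\in J_j$, then the projection of the $i$–th basis vector to $U_j$ has length bounded below. So the sets $J_j$ have bounded size, and each index lies in boundedly many of them.

We can therefore select a positive proportion of these sets which are pairwise disjoint. Discard those with $\sum_{i\in J_j}r_i^2\ge\delta$; there are at most $1/\delta$ of them. We are left with $t'\ge cm$ sets.

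For a remaining $j$ and any $a\in A$, the element $F_ja\in A$ moves $x$ by less than $2\sqrt\delta$. Hence it fixes $x$. We now mark one index in $J_j$. If $r_i=0$ for some $i\in J_j$, we mark this index. Otherwise $F_ja=0$ for all $a\in A$. A non–zero row of $F_j$ is then a relation satisfied by $A$, and we mark an index occurring in it.

Divide the circle into $\lceil2\pi/\eta\rceil$ equal arcs, and sort the elements of $A$ by the arcs containing their unmarked coordinates. Within one class, the relations confine each marked coordinate with $r_i\ne0$ to boundedly many arcs of length $O(\eta)$. Subdivide the classes accordingly.

If $\eta$ is a small constant multiple of $\varphi$, all elements of one resulting class send $x$ to the same point. Thus $|Ax|\le C_1^m\varphi^{-(m-t')}$. It remains to use (4.1) and $|W|\le4^m$. ∎

**4.4. Comparison of the asymptotic bounds.**

**4.4.1. Theorem.** *a) For $0<\varphi\le\pi/2$,*

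$$\alpha^{hom}(\varphi)\le\frac12\log\frac{2\pi}{\sqrt6\,\sin(\varphi/2)}.$$

*In particular, $\alpha^{hom}(\varphi)<-\log\sin\varphi\le\alpha(\varphi)$ for $0<\varphi\le11^\circ$.*

*b) As $\varphi\to0$, we have $\alpha^{hom}(\varphi)-\alpha^{ab}(\varphi)\to0$, and*

$$h(\varphi)-o(1)\le\alpha^{hom}(\varphi)\le h(\varphi)+\frac{1+\lambda}2+o(1)\le\frac12\alpha(\varphi)+\frac14\log\frac{2\pi}e+o(1).$$

**Proof.** By Theorem 2.5.1, it suffices to bound orbits of nilpotent groups.

a) Apply (4.2) to each of the at most $2^{m+1}$ tori of sec. 4.1. The resulting bound is smaller than $-\log\sin\varphi$ as soon as $8\pi\sin(\varphi/2)<\sqrt6$. This holds for $\varphi\le11^\circ$.

b) Fix $\varepsilon>0$. By (4.1), orbits with $|W|<2^{\varepsilon m}$ have asymptotic rate at most $\alpha^{ab}(\varphi)+\varepsilon$. Their rate also exceeds the bound (4.3) by at most $\varepsilon$. By Lemmas 4.2.2 and 4.3.1, all other orbits have asymptotic rate smaller than $h(\varphi)-1<\alpha^{ab}(\varphi)$ once $\varphi$ is small enough.

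Since $\varepsilon$ is arbitrary, this proves the first assertion and the middle inequality. The left inequality is Lemma 4.2.2, and the right one follows from (1.3). ∎

**4.4.2. Remark.** Every orbit of the symmetry group of a code is a homogeneous code. So, for fixed $\varphi\le11^\circ$ and large $n$, every code of maximal size $M(n,\varphi)$ consists of exponentially many orbits.

## 5. Homogeneous sphere packings

**5.1. Two spoiling operations for packings.** Let $X$ be a homogeneous packing in a Euclidean space $V$. By Bieberbach's theorems, $X=\Gamma x$ for a crystallographic group $\Gamma$. Let $\Lambda$ be its lattice of translations, and $W$ its finite *point group* of linear parts. Then $\Lambda$ is a packing, and

$$\Delta(X)\le|W|\,\Delta(\Lambda). \tag{5.1}$$

The first operation replaces $\Gamma$ by the preimage of a subgroup $W_1\subset W$, and $X$ by the corresponding orbit. It divides $\rho(X)$ by at most $|W:W_1|$.

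For the second operation, let $U\subset V$ be a $W$–invariant subspace which is rational with respect to $\Lambda$. Then $\Gamma$ acts on $U\cong V/U^\perp$, and the projection $X_U$ of $X$ is a discrete orbit. The *slice* $X'=X\cap(x+U^\perp)$ is an orbit of the stabiliser of the projection of $x$. So it is a homogeneous packing of smaller dimension. All the non–empty parallel slices are congruent, whence

$$\rho(X)=\rho(X_U)\,\rho(X'). \tag{5.2}$$

We need some further facts about finite groups.

(G6) A finite subgroup of $U(b)$ has an abelian normal subgroup of index at most $J(b)\le(Cb)^b$ [Col07]. A finite abelian subgroup of $GL_d(\mathbf Q)$ has order $\le3^d$, since it acts on each irreducible constituent of dimension $s$ as a cyclic group of order $\le2s^2$.

(G7) A primitive subgroup of $\mathrm{Sym}(k)$ not containing $\mathrm{Alt}(k)$ has order less than $50k^{\sqrt k}$ [Mar02].

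(G8) Let $s$ be large, and let $H\subset U(s)$ be finite and primitive. Then either the scalars have index $<e^{s/\ln s}$ in $H$, or $H$ has a normal subgroup $\mathrm{Alt}(k)$ with $k\ge cs/\log^4s$ ([Gr20], Proposition 4.2).

**5.2. Large alternating groups.** Unlike a spherical code, a packing can get a factor as large as $k!$ in (5.1) from an alternating group. We show that the lattice is then correspondingly sparse.

**5.2.1. Proposition.** *Let $V\otimes\mathbf C=E\oplus E'$ be an orthogonal $W$–invariant decomposition. Let $E=B_1\oplus\dots\oplus B_k$ be an orthogonal sum of blocks of dimension $b$, permuted by $W$ through $\sigma:W\to\mathrm{Sym}(k)$. Assume that $k>7b+1$, and that the kernel of the action of $W$ on $E'$ has image under $\sigma$ containing $\mathrm{Alt}(k)$.*

*Then there are a subgroup $W_1\subset W$ and a rational $W_1$–invariant subspace $U\subset E\cap V$, of dimension $u\ge(k-2)b$, such that the two operations produce a slice $X'$ with*

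$$\rho(X)\le(2b)^{Cu}\rho(X').$$

*Here $C$ is an absolute constant.*

**Proof.** *Step 1: pure permutations of coordinates.* An element $v\mapsto gv+t$ of $\Gamma$ maps $B_i$ to $B_j$, $j=\sigma(g)i$, by the affine isometry $v_i\mapsto gv_i+t_j$. So $\Gamma$ acts faithfully on the disjoint union of $E'$ and the blocks. We denote the composite $\Gamma\to\mathrm{Sym}(k)$ again by $\sigma$.

By (G4), $\mathrm{Alt}(k-1)$ is not a section of a finite subgroup of $U(b)$. So the elements of $W$ acting trivially on $B_j$ induce all even permutations of the other blocks. Taking commutators removes translations, so the same is true of the elements of $\Gamma$ acting trivially on $B_j$. Similarly, the elements of $\Gamma$ acting trivially on $E'$ induce all of $\mathrm{Alt}(k)$.

Let $I$ be a set of five indices, and apply (G3) inside $\sigma^{-1}(\mathrm{Alt}(I))$. We obtain $\gamma_I\in\Gamma$ which permutes these five blocks cyclically, and acts trivially on the other blocks and on $E'$.

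Now we use Bochert's trick. If $I\cap I'=\{i\}$, the commutator of $\gamma_I$ and $\gamma_{I'}$ is a product of disjoint $3$–cycles on the sets $\{\omega,\gamma_I\omega,\gamma_{I'}\omega\}$, $\omega\in B_i$. It has order $3$ and is trivial outside three blocks. By conjugation, there is such an element for any three blocks.

Let $l\in\{k-1,k\}$ be odd. Take these elements for the triples $\{1,2,3\},\{1,4,5\},\dots,\{1,l-1,l\}$, and use them to identify $B_2,\dots,B_l$ with $B_1$. They become permutations of coordinates, and generate a subgroup $A\cong\mathrm{Alt}(l)$ of $\Gamma$.

Move the origin of $V$ to a fixed point of $A$. Let $U$ be the orthogonal complement of the fixed space of $A$. It is rational, has dimension $u=(l-1)b$, and is a sum of $b$ standard representations. We identify it isometrically with

$$\Bigl\{(v_1,\dots,v_l)\in(\mathbf R^b)^l\ \Big|\ \sum v_i=0\Bigr\}.$$

*Step 2: the subgroup.* Let $\tilde U\subset E\cap V$ be the span of the $W$–translates of $U$. Let $K$ be the kernel of the action of $W$ on $\tilde U$, and put $W_1=KA$. The groups $K$ and $A$ commute, since $A$ is trivial on $\tilde U^\perp$. The subspace $U$ is $W_1$–invariant.

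By (G6), $\ker\sigma$ has a subgroup of index $\le J(b)^k$ which acts on $E$ as an abelian group. Since $\tilde U$ is rational, $|W/K|\le k!\,J(b)^k3^{kb}$. Therefore

$$|W:W_1|\le2k\,J(b)^k\,3^{kb}\le(2b)^{C_1u}. \tag{5.3}$$

*Step 3: translations.* The preimage of $K$ in $\Gamma$ acts on $U\cong V/U^\perp$ by a lattice $\Lambda_U$ of translations. The commutator of an element $v\mapsto gv+t$, $g\in K$, with $a\in A$ is the translation by $(1-a)t$. Hence $(1-a)\Lambda_U\subset\Lambda$.

For disjoint transpositions $s_1,s_2,s_3$ we have, on $U$,

$$2(1-s_1)=(1-s_1s_2)+(1-s_1s_3)-(1-s_2s_3).$$

Let $\Omega\subset\mathbf R^b$ be the group of differences $v_i-v_j$, $v\in\Lambda_U$. It does not depend on the pair $i\ne j$, and it spans $\mathbf R^b$. The identity shows that

$$\Lambda\supset(2\Omega)^l\cap U. \tag{5.4}$$

In particular, $2\Omega$ is a lattice with minimal distance $\ge1/\sqrt2$. Let $\nu$ be the covolume of $\Omega$. The lattice $\Lambda_U$ lies in the projection of $\Omega^l$ to $U$. So its covolume is at least $l^{-b/2}\nu^{l-1}$.

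*Step 4: counting cosets.* Let $(x_1,\dots,x_l)$ be the projection of $x$ to $U$. Let $q\le l$ be the number of distinct images of the $x_i$ in the torus $\mathbf R^b/2\Omega$.

Three distinct images cannot lie in an open ball of radius $1/4$. Otherwise a $3$–cycle in $A$, followed by a translation from (5.4), would move $x$ by a positive distance less than $\sqrt3/2$. So the balls of radius $1/4$ around these images cover no point three times. This gives $q\le2\cdot8^b\nu/\kappa_b$.

By (5.4), two rearrangements of $(x_1,\dots,x_l)$ with the same images in the torus are congruent modulo $\Lambda_U$. Hence, after passing to $W_1$, the projection $X_U$ consists of at most $q^l\le l\,q^{l-1}$ cosets of $\Lambda_U$. The powers of $\nu$ cancel, and

$$\rho(X_U)\le l^{1+b/2}\,(2\cdot8^b/\kappa_b)^{l-1}\le(2b)^{C_2u}.$$

Together with (5.2) and (5.3), this proves the Proposition. ∎

**5.3. Reduction to constituents of bounded dimension.**

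**5.3.1. Proposition.** *For every $\varepsilon>0$ there is $D'$ with the following property. For every homogeneous packing $X\subset\mathbf R^n$, with $n$ large, there is a homogeneous packing $X'$ of some dimension $n-u$ such that*

$$\rho(X)\le2^{\varepsilon n}(\log n)^{Cu}\rho(X'),$$

*and $X'$ is an orbit of a crystallographic group whose point group has all complex irreducible constituents of dimension $\le D'$. Here $C$ is an absolute constant.*

**Proof.** Fix a large $D$. We will apply the two operations repeatedly, keeping an orthogonal decomposition of $V\otimes\mathbf C$ into $W$–invariant *pieces*. Each piece is an orthogonal sum of *blocks* of equal dimension, permuted by $W$. Initially there is one piece with one block.

The following changes leave the packing unaltered, and we make them whenever possible.

- If $W$ is intransitive on the blocks of a piece, split the piece according to the orbits.
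- If $W$ is transitive but imprimitive on them, merge them into at least two larger blocks.
- If a piece has one block and is reducible, split it. If it is irreducible and imprimitive, divide it into blocks.

Consider now a piece of dimension $s>D$ with $k$ blocks. Call it a *giant* if $s/k\le\log^5s$ and $W$ induces at least $\mathrm{Alt}(k)$ on the blocks. We use the following four moves.

(i) Suppose that $k\ge2$ and the piece is not a giant. Pass to the kernel of the action on the blocks, which then become separate pieces. The index is at most $2^{s/\log^2s}$. This follows from (G7) if the action does not contain $\mathrm{Alt}(k)$, and from $k<s/\log^5s$ otherwise.

(ii) Suppose that $k=1$, so that $W$ is primitive on the piece, and that the first case of (G8) holds. Pass to the subgroup acting by scalars, and split the piece into lines.

(iii) Suppose that $k=1$ and the second case of (G8) holds, with normal subgroup $\mathrm{Alt}(l)$. By Clifford's theorem the piece is isotypic for this subgroup. All its non–trivial irreducible representations other than the standard one have degree $\ge l(l-3)/2>s$ [Ras77]. So the piece is a tensor product, and $W$ acts on the first factor through the standard representation of $\mathrm{Sym}(l)$.

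On $\mathrm{Sym}(l-1)$ this is the permutation representation. Pass to the stabiliser of a letter, of index $l\le2^{s/\log^2s}$. The piece acquires $l-1$ blocks.

(iv) Suppose that all pieces of dimension $>D$ are giants, and that the largest number $k$ of blocks of a giant exceeds $7D$. Let $\sigma$ be the action on the blocks of such a giant. Let $E$ be the sum of all giants whose block actions have kernel $\ker\sigma$. These actions are equivalent, so $E$ is a sum of $k$ blocks of some dimension $b$, permuted through $\sigma$.

If $b>\log^5(kb)$, pass to $\ker\sigma$. The index is at most $k!\le2^{kb/\log^2(kb)}$. We count this as move (i) on each of these giants.

If $b\le\log^5(kb)$, apply Proposition 5.2.1, with $E'$ the sum of the other pieces. We check its hypothesis below. In the slice, $E$ is replaced by the orthogonal complement of $U$ in $E$. We regard it as a new piece with one block. Its dimension is at most $2b\le\dim U$.

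*The hypothesis of Proposition 5.2.1.* The blocks of $E$, and those of every giant, have dimension $O(\log^5k)<(k-1)/7$. The image under $\sigma$ of a normal subgroup of $W$ is either trivial or contains $\mathrm{Alt}(k)$. So by (G3) it suffices to show that the kernel of $W$ on each other piece has non–trivial image.

For a piece of dimension $\le D$, this follows from (G4), since $k>7D$. For another giant, let $L$ be the kernel of its block action. This giant has at most $k$ blocks and $L\ne\ker\sigma$, so $\sigma(L)\supset\mathrm{Alt}(k)$. By (G4), the kernel of $L$ on each block of this giant still has image containing $\mathrm{Alt}(k)$. By (G3), so does the intersection of these kernels.

*The total loss.* Pieces are only ever subdivided, divided into blocks, or removed together with a positive number of dimensions. So the process ends. At that point every giant has at most $7D$ blocks. Hence all pieces have dimension at most some $D'$ depending only on $D$.

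The applications of Proposition 5.2.1 cost $(\log n)^{Cu}$ in all, where $u$ is the total dimension removed.

The initial piece and the new pieces created in (iv) have total dimension $\le2n$, and all other pieces arise from them by subdivision. Moves (ii) end the subdivision of a piece, so they cost $2^{O(n/\log D)}$ in all.

Along a chain of nested pieces, the dimension is at least halved after any two moves of types (i) and (iii). So the pieces of dimension in $(2^j,2^{j+1}]$ on which these moves are made have total dimension $\le4n$, and cost at most $2^{4n/j^2}$. Taking the product over $j\ge\log D-1$, we again get $2^{O(n/\log D)}$. It remains to choose $D$ large. ∎

**5.4. The density exponent.**

**5.4.1. Theorem.** *Homogeneous packings and lattice packings have the same density exponent: $\lambda^{hom}=\lambda^{lat}$.*

**Proof.** Fix $\varepsilon>0$. Let $X\subset\mathbf R^n$ be a homogeneous packing, with $n$ large, and let $X'$ be given by Proposition 5.3.1. Put $n'=n-u$. By (3.1),

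$$\Delta(X)\le2^{\varepsilon n}\,n^{-u/3}\,\Delta(X'). \tag{5.5}$$

If $u\ge n/2$, then $\Delta(X)\le2^{-n}\le2^{\lambda^{lat}n}$. So assume $n'>n/2$. Let $W$ and $\Lambda$ be the point group and the lattice of $X'$. We claim that

$$\Delta(X')\le2^{(\lambda^{lat}+2\varepsilon)n'}. \tag{5.6}$$

If $|W|\le2^{\varepsilon n'}$, this follows from (5.1).

Suppose that $|W|>2^{\varepsilon n'}$, and put $J=J(D')$. By (G6), $W$ has an abelian normal subgroup whose quotient embeds in a product of at most $n'$ groups of order $\le J$. Hence $|W|\le(3J)^{n'}$. Moreover, either this abelian subgroup, or a Sylow $p$–subgroup of $W$ with $p\le J$, has order at least $|W|^{1/(J+1)}$. By Lemma 3.2.2 and (5.1), $\Delta(X')\le2^{-n'}$ for large $n$. This proves (5.6).

Since $\lambda^{lat}\ge-1$, the inequalities (5.5) and (5.6) give

$$\Delta(X)\le2^{(\lambda^{lat}+3\varepsilon)n}\,(2n^{-1/3})^u\le2^{(\lambda^{lat}+3\varepsilon)n}.$$

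Thus $\lambda^{hom}\le\lambda^{lat}$. The opposite inequality holds because lattices are homogeneous. ∎

## References

[BoSe53] A. Borel, J.–P. Serre. *Sur certains sous–groupes des groupes de Lie compacts.* Comment. Math. Helv. 27 (1953), 128–139.

[Col07] M. J. Collins. *On Jordan's theorem for complex linear groups.* J. Group Theory 10 (2007), 411–423.

[ConSlo99] J. H. Conway, N. J. A. Sloane. *Sphere packings, lattices and groups.* Third edition, Springer, 1999.

[Dix67] J. D. Dixon. *The Fitting subgroup of a linear solvable group.* J. Austral. Math. Soc. 7 (1967), 417–424.

[Dix68] J. D. Dixon. *The solvable length of a solvable linear group.* Math. Z. 107 (1968), 151–158.

[FeTi78] W. Feit, J. Tits. *Projective representations of minimum degree of group extensions.* Canad. J. Math. 30 (1978), 1092–1102.

[For92] G. D. Forney. *On the Hamming distance properties of group codes.* IEEE Trans. Inform. Theory 38 (1992), 1797–1801.

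[Gr20] B. Green. *On the width of transitive sets: bounds on matrix coefficients of finite groups.* Duke Math. J. 169 (2020), 551–578. arXiv:1802.01904.

[Hup67] B. Huppert. *Endliche Gruppen I.* Springer, 1967.

[Ing73] I. Ingemarsson. *Commutative group codes for the Gaussian channel.* IEEE Trans. Inform. Theory 19 (1973), 215–219.

[IPE96] J. C. Interlando, R. Palazzo, M. Elia. *Group block codes over nonabelian groups are asymptotically bad.* IEEE Trans. Inform. Theory 42 (1996), 1277–1280.

[Is08] I. M. Isaacs. *Finite group theory.* American Mathematical Society, 2008.

[KaLe78] G. A. Kabatiansky, V. I. Levenshtein. *Bounds for packings on a sphere and in space.* Problems Inform. Transmission 14 (1978), 1–17.

[LaSe74] V. Landazuri, G. M. Seitz. *On the minimal degrees of projective representations of the finite Chevalley groups.* J. Algebra 32 (1974), 418–443.

[Loe91] H.–A. Loeliger. *Signal sets matched to groups.* IEEE Trans. Inform. Theory 37 (1991), 1675–1682.

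[Man12] Yu. I. Manin. *A computability challenge: asymptotic bounds and isolated error–correcting codes.* arXiv:1107.4246.

[ManMar18] Yu. I. Manin, M. Marcolli. *Asymptotic bounds for spherical codes.* arXiv:1801.01552.

[Mar02] A. Maróti. *On the orders of primitive groups.* J. Algebra 258 (2002), 631–640.

[Ran13] H. Randriambololona. *Asymptotically good binary linear codes with asymptotically good self–intersection spans.* IEEE Trans. Inform. Theory 59 (2013), 3038–3045.

[Ras77] R. Rasala. *On the minimal degrees of characters of $S_n$.* J. Algebra 45 (1977), 132–181.

[SiCo08] R. M. Siqueira, S. I. R. Costa. *Flat tori, lattices and bounds for commutative group codes.* Des. Codes Cryptogr. 49 (2008), 307–321.

[Sle68] D. Slepian. *Group codes for the Gaussian channel.* Bell System Tech. J. 47 (1968), 575–602.

[Wo82] T. R. Wolf. *Solvable and nilpotent subgroups of $GL(n,q^m)$.* Canad. J. Math. 34 (1982), 1097–1111.
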